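# Global Convergence of Simultaneous Perturbation Stochastic Approximation With Injected Noise: The Critical Hölder Exponent Is 1/3

Claude

*Autonomous unpublished manuscript*

***Abstract*—This note studies simultaneous perturbation stochastic approximation (SPSA) on a hyperrectangle, with injected noise, sign-symmetric perturbations, and power-law gains in a specified range. The objective need not be convex, differentiable, or Lipschitz. If it is Hölder continuous with exponent greater than 1/3, and the noise is cooled slowly enough for the depth of its local minima, the iterates converge in probability to the set of global minimizers. For objectives of depth zero, including all convex ones, suitable cooling gives convergence with probability one. In dimension two or more, convergence in probability can fail at exponent 1/3, for every admissible perturbation law. We also show that an earlier theorem for convex objectives, which has no injected noise, is false as stated.**

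***Index Terms*—Global optimization, Hölder continuity, simulated annealing, simultaneous perturbation stochastic approximation (SPSA).**

## I. Introduction

Spall's SPSA algorithm [23] estimates a descent direction from two function measurements, whatever the dimension. Its classical theory requires a differentiable objective [4], [23]. He, Fu, and Marcus [12, Prop. 2] stated that convexity can replace differentiability, and proposed global optimization of nondifferentiable functions as a further problem.

Global convergence is usually obtained by annealing [9], [11], [13]. Maryak and Chin [17] established it for SPSA on three times differentiable functions. Tang and Zhou [25] gave rates for smooth functions with exact gradients. Recent work on zeroth-order Langevin methods includes [19] and [22]; the latter anneals with the observation noise alone, by comparison with a gradient diffusion. Nonsmooth objectives have been treated at fixed temperature under semiconvexity [14], and under local Lipschitz continuity by spherical smoothing [18]. Smoothing, which applies even to discontinuous functions [7], produces an estimate whose mean is a gradient. The mean of the SPSA estimate is in general not a gradient.

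In this note, we determine how much Hölder regularity SPSA needs. We minimize $f$ over a hyperrectangle $H\subset R^r$ by

$$\theta_{k+1}=\Pi_H\Big(\theta_k-\alpha_k\Delta_k^{-1}\frac{F_k^+-F_k^-}{2c_k}+\sqrt{2\alpha_kT_k}\,w_k\Big).\tag{1}$$

Here $\Pi_H$ is the projection, $F_k^\pm=f(\theta_k\pm c_k\Delta_k)+\phi_k^\pm$ are the observations, $\Delta_k^{-1}$ is the componentwise reciprocal, $w_k$ is injected noise, and $T_k$ is a temperature. Under the conditions of Section II, every exponent $\beta>1/3$ gives global convergence (Proposition 2), and $\beta=1/3$ does not when $r\ge2$ (Proposition 3). We know of no earlier global convergence theorem for SPSA on nonconvex nondifferentiable functions.

Our conditions on the gains and perturbations are narrower than those of [12], which also has no injected noise. Some additional hypothesis is unavoidable. Take $H=[-1,1]^3$, Bernoulli $\pm1$ perturbations, exact observations, and the convex, positively homogeneous function

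$$f(x)=\max\{2|x_2|-x_1-x_3,\ x_1+3x_3\}.$$

For $\Delta\in\{\pm1\}^3$ we have $f(\Delta)=f(-\Delta)=3+\Delta_1\Delta_3$. Without injected noise, SPSA started at $0$ therefore never moves, although $f(1,0,-1/2)<f(0)$. This contradicts [12, Prop. 2]. The subgradient selected in [12, Lemma 1] depends on $\Delta_k$, which invalidates the martingale property claimed in [12, Lemma 2].

Our proof rests on a cancellation in the quadratic part of the SPSA bias, which leaves a cubic effect of size $c_k^{3\beta-1}$. The same exponent arises in Onsager's conjecture, and our two arguments are analogues of those in [5] and [8]. It also corresponds to the range of drifts handled by second-order expansions in [3] and [6]. We borrow correctors and skew-symmetric potentials from homogenization [2], perturbed test functions from [16], and the path argument from [13]. Our long-time estimate is in the spirit of the relative-error bounds for Markov chains in [20].

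## II. Hölder Spaces and Reformulation of the SPSA Algorithm

Let $f^*=\min_Hf$, and let $S_H$ be the set of minimizers. Following [11], define the *depth*

$$d=\sup_{x\in H}\ \inf_{\Gamma}\ \big(\max_\Gamma f-f(x)\big),$$

where $\Gamma$ ranges over paths in $H$ from $x$ to $S_H$. Convex and quasiconvex functions have $d=0$. Let $\mathcal F_k$ be the history before iteration $k$, including $\theta_k$, and put $\phi_k=\phi_k^--\phi_k^+$. We use the following conditions.

A.1) $H$ is a compact hyperrectangle with nonempty interior, and $f$ is $\beta$-Hölder on a neighborhood of $H$ for some $\beta>1/3$.

A.2) $\Delta_k$ is independent of $\mathcal F_k$. Its law does not depend on $k$ and is invariant under a sign change of any one coordinate. Both $\Delta_k$ and $\Delta_k^{-1}$ are bounded.

A.3) $E[\phi_k|\mathcal F_k,\Delta_k]=0$, $E[w_k|\mathcal F_k]=0$, and $E[w_kw_k^T|\mathcal F_k]=I$. For some $\lambda_0>0$, $E[e^{\lambda_0|\phi_k|}+e^{\lambda_0|w_k|}\,|\mathcal F_k]$ is bounded by a constant.

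B.1) $\alpha_k=a_1k^{-\rho}$ and $c_k=a_2k^{-\gamma}$, where $a_1,a_2>0$ and $0<6\gamma\le\rho\le1-2\gamma$.

B.2) $T_k>0$ is deterministic, $T_k\to0$, $\log T_k=o(\log k)$, and $\log(T_{k+1}/T_k)=O(1/k)$.

B.3) $\limsup_k d/(T_k\log k)<1-\rho$.

For example, $\rho=3/4$, $\gamma=1/8$, and $T_k=(\log(k+1))^{-1/2}$ satisfy B.1)–B.3) for every $f$. With Bernoulli perturbations, $w_k$ may be $\Delta_k^{-1}$ times an independent standard normal variable. Then (1) is ordinary SPSA with one simulated number added to each measured difference.

All six conditions are in force through Section IV. We may assume that $f^*=0$ and $\beta\le1/2$. Since only large $k$ matter, we may also assume that $f$ is bounded and $\beta$-Hölder on $R^r$. Fix $\nu\in(1/3,\beta)$.

**Rescaling.** Fix a large $n$ and write $T=T_n$, $c=c_n$. Constants $C$ do not depend on $n$. We write $x\lesssim y$ for $x\le CT^{-C}y$. The letter $\eta$ denotes any bound $Cn^{-\kappa}$ with $\kappa>0$, and may change from line to line. By B.2), $\eta$ absorbs powers of $1/T$.

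By B.3), there is $\kappa_0>0$ with $e^{d/T}\le n^{1-\rho-2\kappa_0}$ for large $n$. We consider indices in $\mathcal I=[n-n^{1-\kappa_0},n]$, where $|T/T_k-1|\le\eta$. Put

$$\ell=T^{1/\beta},\quad \Omega=H/\ell,\quad U^0(y)=f(\ell y)/T,\quad Y_k=\theta_k/\ell,\quad \delta_k=\alpha_kT_k/\ell^2.$$

Then $|U^0|\le C/T$, $|U^0(y)-U^0(z)|\le C|y-z|^\beta$, and $\delta_k\lesssim c^6$. The volume $N$ of $\Omega$ is at most $CT^{-3r}$.

Call a function on $R^r$ *invariant* if it is unchanged by reflection in each face of $\Omega$. Such functions are periodic, and we identify functions on $\Omega$ with their invariant extensions. Let $U$ be the invariant extension of $U^0|_\Omega$. Let $U_1$ be its convolution with a fixed radial mollifier. Then $U-U_1$ and the first two derivatives of $U_1$ are bounded by $C$.

A *block* is a set of consecutive steps $a\le k<b$ in $\mathcal I$ whose *duration* $\sum\delta_k$ lies in $[1,2]$. For a given block, set $\varepsilon=c_a/\ell$, $\tau=T/T_a$, and

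$$B^0(y)=\tau E\Big[\Delta^{-1}\frac{U^0(y+\varepsilon\Delta)-U^0(y-\varepsilon\Delta)}{2\varepsilon}\Big],\qquad \mathcal A=\nabla^2-B^0\cdot\nabla,$$

where $\nabla^2$ is the Laplacian. Define $B$ in the same way from $U$. Both fields are $\lesssim c^{\beta-1}$ in absolute value.

Within a block, $c_k$ and $T_k$ have relative variation $\lesssim1/(n\alpha_n)\lesssim c^2$. Hence (1) reads $Y_{k+1}=\Pi_\Omega(Y_k+X_k)$, where

$$\begin{aligned}
|E[X_k|\mathcal F_k]+\delta_kB^0(Y_k)|&\lesssim\delta_kc^{3\beta-1},\\
|E[X_kX_k^T|\mathcal F_k]-2\delta_kI|&\lesssim\delta_kc^2,\\
E[|X_k|^je^{C|X_k|}\,|\mathcal F_k]&\lesssim\delta_k^{j/2},\qquad 2\le j\le4.
\end{aligned}\tag{2}$$

For the first line, freezing the gains moves each evaluation point by $\lesssim c^3$. For the others, the drift and the observation noise in $X_k$ are $\lesssim c^2\sqrt{\delta_k}(1+|\phi_k|)$.

**Analytic tools.** Let $P_q$, $q\ge-1$, be Littlewood–Paley operators with even kernels, and let $\|h\|_{C^s}=\sup_q2^{qs}\|P_qh\|_\infty$. For noninteger $s>0$, this is equivalent to the Hölder norm. The operator $J=(1-\nabla^2)^{-1}$ maps $C^s$ boundedly to $C^{s+2}$. Bony's estimates [1, Ths. 2.82, 2.85] give

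$$\Big\|gh-\sum_{|q-q'|\le1}P_qg\,P_{q'}h\Big\|_{C^{-1/3}}\le C\|g\|_\infty\|h\|_{C^{-1/3}},\tag{3}$$

$$\|gh\|_{C^{-1/3}}\le C\|g\|_{C^\nu}\|h\|_{C^{-1/3}}.\tag{4}$$

Write $\mathbb B(y,R)$ for a ball. Suppose that $\operatorname{div}(a\nabla u)-a_0u=\operatorname{div}h_1+h_0$ weakly in $\mathbb B(y,2)$, where $a>0$ and $\|a\|_{C^\nu}$, $\|1/a\|_\infty$, $\|a_0\|_\infty$ are at most $C$. Then [10, Ths. 8.17, 8.32, Cor. 8.36]

$$\|u\|_{C^{1+\nu}(\mathbb B(y,1))}\le C\big(\|u\|_{L^2}+\|h_1\|_{C^\nu}+\|h_0\|_\infty\big),\tag{5}$$

with the norms on the right taken over $\mathbb B(y,2)$.

*Lemma 1:* There are an invariant $C^1$ function $V$, a skew-symmetric $C^1$ matrix field $A$, and a continuous vector field $g$ such that, weakly for $u\in C^1$,

$$e^{-V}(\nabla^2u-B\cdot\nabla u)=\operatorname{div}\big(e^{-V}(I+A)\nabla u\big)-e^{-V}g\cdot\nabla u,\tag{6}$$

and $\|V-U\|_{C^\nu}+\|A\|_{C^\nu}+\|g\|_{C^{-1/3}}\le\eta$.

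*Proof:* Put $\tilde B=B-\nabla U$ and

$$V=JU-\operatorname{div}JB,\qquad A_{ij}=\partial_iJB_j-\partial_jJB_i,\qquad g=A\nabla V+J\tilde B.$$

Since $B\in C^\beta$, both $V$ and $A$ are $C^1$. By A.2), $V$ is invariant. We have $B_i=\partial_iV+\sum_j\partial_jA_{ij}+J\tilde B_i$, so the product rule and skew symmetry give (6).

The map $U\mapsto B$ is convolution with an odd kernel. By Taylor's formula and $E[\Delta^{-1}\Delta^T]=I$, this kernel can be written in three ways, using measures supported in $\mathbb B(0,C\varepsilon)$:

- as a measure of total variation at most $C/\varepsilon$;
- as a sum of first derivatives of measures of total variation at most $C$;
- as the kernel of $\tau\nabla$ plus second derivatives of measures of total variation at most $C\varepsilon$.

Let $m_q=\min(2^q,1/\varepsilon)$ and $|k|_q=\int(1+m_q|x|)\,|k|(dx)$. This norm is submultiplicative under convolution. The kernel of $P_q$ has norm at most $C$, each derivative contributes a factor $C2^q$, and $J$ contributes $C2^{-2q}$. Let $k_q$ and $k_q'$ be the kernels of components of $U\mapsto P_qA$ and $U\mapsto P_q\nabla V$, respectively. Gradients do not contribute to $A$, so

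$$k_q\text{ is even},\quad |k_q|_q\le C\varepsilon m_q;\qquad k_q'\text{ is odd},\quad|k_q'|_q\le Cm_q.\tag{7}$$

Since $\|P_qU\|_\infty\lesssim2^{-q\beta}$, the same representations give $\|P_q(B-\tau\nabla U)\|_\infty\lesssim2^{q(1-\beta)}\varepsilon m_q$. Thus

$$\|\tilde B\|_{C^{\nu-1}}\lesssim\varepsilon^{\beta-\nu}+|\tau-1|.$$

As $V-U=-\operatorname{div}J\tilde B$ and $A_{ij}=\partial_iJ\tilde B_j-\partial_jJ\tilde B_i$, it remains only to bound $A\nabla V$.

By (7), $\|A\|_\infty\lesssim\varepsilon^\beta$ and $\|\nabla V\|_{C^{-1/3}}\lesssim\varepsilon^{\beta-2/3}$. The part of $A\nabla V$ controlled by (3) therefore has norm $\lesssim\varepsilon^{2\beta-2/3}$.

Each remaining term has the form $(k_q*h)(k'_{q'}*h)$, where $|q-q'|\le1$ and $h=\sum_{|i-q|\le2}P_iU$. Put $h_{x,z}(y)=h(y-x)h(y-z)$. Then $h_{-x,-z}(y)=h_{x,z}(y+x+z)$. Because the kernels have opposite parity,

$$(k_q*h)(k'_{q'}*h)=\frac12\iint\big[h_{x,z}-h_{x,z}(\cdot+x+z)\big]k_q(x)k'_{q'}(z)\,dx\,dz.$$

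For bounded $G$ we have $\|P_i(G-G(\cdot+x))\|_\infty\le C\min(1,2^i|x|)\|G\|_\infty$, and hence $\|G-G(\cdot+x)\|_{C^{-1/3}}\le C|x|^{1/3}\|G\|_\infty$. The total $C^{-1/3}$ norm of the remaining terms is consequently

$$\lesssim\sum_q2^{-2q\beta}\,m_q^{-1/3}\,(\varepsilon m_q)\,m_q\le C\varepsilon^{2\beta-2/3}.$$

The exponent is positive because $\beta>1/3$. □

Now define

$$\mathcal Lv=e^U\operatorname{div}(e^{-U}\nabla v),\qquad [v]=\|e^{-U}\nabla v\|_{C^\nu}.$$

The seminorm $[v]$ is comparable to $\sup_ye^{-U(y)}\|\nabla v\|_{C^\nu(\mathbb B(y,1))}$. The next lemma turns test functions for $\mathcal L$ into test functions for SPSA.

*Lemma 2:* For each block, there is a linear map $K$ on invariant functions with $[v]<\infty$ such that $\|e^{-U}Kv\|_\infty+[Kv]\le\eta[v]$. If $[v]+[\mathcal Lv]+\|e^{-U}\mathcal Lv\|_\infty\le1$, then $u=v+Kv$ satisfies

$$|\mathcal Au-\mathcal Lv|\le\eta e^U\ \text{ on }\Omega,\qquad\|\nabla u\|_{C^{1+\nu}(\mathbb B(y,1))}\lesssim c^{-1}e^{U(y)}\ \text{ for all }y.\tag{8}$$

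*Proof:* Extend $(B^0-B)|_\Omega$ by reflection to a vector field $g^0$. It is $\lesssim c^{\beta-1}$ in size and is supported within $C\varepsilon$ of the reflecting hyperplanes. Any bounded $h$ with this support satisfies $\|P_qh\|_\infty\le C\varepsilon m_q\|h\|_\infty$, so $\|h\|_{C^{\nu-1}}\le C\varepsilon^{1-\nu}\|h\|_\infty$.

For invariant $u$, define the invariant distribution

$$\mathcal Eu=e^{-V}\big(\nabla^2u-(B+g^0)\cdot\nabla u\big)-\operatorname{div}(e^{-U}\nabla u).$$

With $\Phi=e^{-U}\nabla u$, equation (6) gives

$$\mathcal Eu=\operatorname{div}\big((e^{U-V}(I+A)-I)\Phi\big)-e^{U-V}(g+g^0)\cdot\Phi.$$

Lemma 1, (4), the preceding support estimate, and $\nu-1<-1/3$ show that

$$\|\mathcal Eu\|_{C^{\nu-1}}\le\eta[u].\tag{9}$$

Let $\lambda=1+\|\nabla U_1\|_\infty^2$. For invariant $h\in C^{\nu-1}$, write $h=Jh-\operatorname{div}\nabla Jh$. By the Lax–Milgram theorem, the equation

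$$\lambda e^{-U}\chi-\operatorname{div}(e^{-U}\nabla\chi)=h$$

has a unique periodic solution $\chi=\mathcal Rh$, which is invariant. Test the equation with $e^{-U_1}\chi$ and absorb the term containing $\nabla U_1$. This yields

$$\int_\Omega e^{-2U}(\chi^2+|\nabla\chi|^2)\le CN\|h\|^2_{C^{\nu-1}}.$$

Multiplying the equation by the constant $e^{U(y)}$ and applying (5) near each $y$, we obtain $\|e^{-U}\mathcal Rh\|_\infty+[\mathcal Rh]\lesssim\|h\|_{C^{\nu-1}}$.

By (9), the equation $\chi=\mathcal R\mathcal E(v+\chi)$ is then solvable by contraction for large $n$. Its solution $\chi=Kv$ has the stated bound, and $u=v+\chi$ satisfies

$$\nabla^2u=(B+g^0)\cdot\nabla u+e^{V-U}(\mathcal Lv+\lambda\chi).$$

The first term on the right is the invariant extension of $B^0\cdot\nabla u|_\Omega$, and $\|B^0\|_{C^\nu}\lesssim c^{-1}$. So the right side has local $C^\nu$ norm $\lesssim c^{-1}e^{U(y)}$. The interior Schauder estimate for the Laplacian [10, Th. 4.6], applied to $u-u(y)$, gives the second part of (8). The equation itself gives the first. □

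## III. Basic Constrained Diffusion

Let $\mu(dy)=e^{-U(y)}dy$ on $\Omega$, and write $\|\cdot\|_1$ for the $L^1(\mu)$ norm. With Neumann boundary conditions, $\mathcal L$ generates a symmetric Markov semigroup $Q_t$ on $L^2(\mu)$. Let $p_t$ be its kernel with respect to $\mu$.

On balls of bounded radius, $\mu$ is uniformly comparable to a multiple of Lebesgue measure. The local doubling and Poincaré inequalities therefore hold with constants independent of $n$. The resulting heat kernel estimates [21, Ch. 5], [24] give, for $1/2\le t\le3$,

$$C^{-1}e^{U(y)}\mathbf 1_{\{|y-z|\le4\}}\le p_t(y,z)\le Ce^{U(y)}e^{-|y-z|^2/C}.\tag{10}$$

*Proposition 1:* For large $n$, the following hold.

(a) If $\psi$ is bounded, $t\ge3$, and $v=Q_t\psi$, then

$$[v]+[\mathcal Lv]+\|e^{-U}\mathcal Lv\|_\infty+\|e^{-U}\mathcal L^2v\|_\infty\lesssim\|\psi\|_1/t.$$

(b) There is $t_*$ with $3\le t_*\lesssim e^{d/T}$ such that $p_t\le C$ for all $t\ge t_*$. If $S_H$ is path connected, then also $p_t\ge1/(2N)$ for $t\ge t_*$.

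*Proof:* This is proved in the Appendix. □

## IV. Convergence of the SPSA Algorithm

Put $M_k=Ee^{U(Y_k)}$. We first compare SPSA with the diffusion over one block.

*Lemma 3:* Let $a\le k<b$ be a block. Let $t_b\ge3$ and $t_k=t_{k+1}+\delta_k$. For bounded $\psi$,

$$|EQ_{t_b}\psi(Y_b)-EQ_{t_a}\psi(Y_a)|\le\eta\,\frac{\|\psi\|_1}{t_b}\,M,\qquad M:=\max_{a\le k\le b}M_k.$$

*Proof:* By Proposition 1(a), we may divide $\psi$ by a factor $\lesssim\|\psi\|_1/t_b$ so that the left side of that estimate is at most $1$ for all $t\ge t_b$. It then suffices to prove the bound $\eta M$.

Let $u_k=(I+K)Q_{t_k}\psi$. Since $\partial_tQ_t\psi=\mathcal LQ_t\psi$, Lemma 2 gives, on $\Omega$,

$$|u_k-Q_{t_k}\psi|\le\eta e^U,\qquad|u_k-u_{k+1}-\delta_k\mathcal Au_{k+1}|\le\eta\delta_ke^U.$$

Put $Z_k=Y_k+X_k$. We have $|\nabla u_k|\le Ce^U$ and $e^{U(y+x)}\le Ce^{U(y)+C|x|}$. By (2), (8), and Taylor's formula,

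$$\big|E[u_{k+1}(Z_k)|\mathcal F_k]-(u_{k+1}+\delta_k\mathcal Au_{k+1})(Y_k)\big|\lesssim\delta_ke^{U(Y_k)}\big(c^{3\beta-1}+c+c^{3\nu-1}\big).$$

Consequently,

$$|Eu_{k+1}(Z_k)-Eu_k(Y_k)|\le\eta\delta_kM.\tag{11}$$

It remains to control the reflection term $R_k=Z_k-Y_{k+1}$, which satisfies $|R_k|\le|X_k|$. An invariant $C^1$ function has zero normal derivative on every face, so $\nabla u_{k+1}(Y_{k+1})\cdot R_k=0$. Apply (8) separately on $\{|X_k|\le c^2\}$ and on its complement, where $|X_k|^2\le c^{-4}|X_k|^4$. This gives

$$E|u_{k+1}(Z_k)-u_{k+1}(Y_{k+1})|\lesssim c\,E\big[e^{U(Y_{k+1})}|R_k|\big]+c^{-5}\delta_k^2M.\tag{12}$$

Let $\Theta(y)=e^{U_1(y)}\sum_i\vartheta_i(y_i)$, where $\|\vartheta_i\|_{C^2}\le C$, and $\vartheta_i'$ equals $-1$ at the lower end and $1$ at the upper end of the $i$th side of $\Omega$. Then $\Theta$ and its first two derivatives are bounded by $Ce^U$. Since $U_1$ is invariant,

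$$\nabla\Theta(Y_{k+1})\cdot R_k\ge C^{-1}e^{U(Y_{k+1})}|R_k|.$$

Expand $\Theta(Z_k)$ about both $Y_k$ and $Y_{k+1}$, take expectations, and sum over the block. By (2),

$$\sum_kE\big[e^{U(Y_{k+1})}|R_k|\big]\lesssim c^{\beta-1}M.$$

The sum of (12) is therefore $\lesssim(c^\beta+c)M$. Adding the sum of (11) completes the proof. □

*Proposition 2:* Consider algorithm (1) under A.1)–A.3) and B.1)–B.3), with any initial point in $H$.

(a) For all large $k$,

$$E\exp\Big(\frac{f(\theta_k)-f^*}{T_k}\Big)\le CT_k^{-3r}.\tag{13}$$

Hence $Ef(\theta_k)-f^*=O(T_k\log(1/T_k))$, and $\operatorname{dist}(\theta_k,S_H)\to0$ in probability.

(b) If $\sum_ke^{-s/T_k}<\infty$ for every $s>0$, then $\operatorname{dist}(\theta_k,S_H)\to0$ with probability one (w.p. 1). If only $\sum_kk^{-1}e^{-s/T_k}<\infty$ for every $s>0$, then $k^{-1}\sum_{i\le k}\operatorname{dist}(\theta_i,S_H)\to0$ w.p. 1.

(c) If $S_H$ is path connected and $0<s<\max_Hf-f^*$, then

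$$T_k\log P\big(f(\theta_k)>f^*+s\big)\to-s.$$

*Proof:* Fix $x\in\Omega$, and let $\psi$ be the indicator of $\mathbb B(x,1)\cap\Omega$. Then $\|\psi\|_1$ is comparable to $e^{-U(x)}$, and $\psi\le CQ_3\psi$ by (10).

Let $\mathcal I_l$ be the set of indices in $\mathcal I$ reached after a duration of at least $l(t_*+2)$ from its start. Put $\bar M_l=\max_{k\in\mathcal I_l}M_k$. From any $j\in\mathcal I_{l+1}$, go backward by whole blocks to an index $j'\in\mathcal I_l$, so that the total duration $t$ lies in $[t_*,t_*+2]$. Apply Lemma 3 with $t_j=3$. The $i$th block back has $t_b\ge i$, and $\sum_i1/i\le C/T$. Thus

$$|EQ_3\psi(Y_j)-EQ_{3+t}\psi(Y_{j'})|\le\eta\|\psi\|_1\bar M_l.\tag{14}$$

Proposition 1(b) now gives $P(|Y_j-x|<1)\le Ce^{-U(x)}(1+\eta\bar M_l)$. Covering $\Omega$ by $CN$ unit balls, we obtain for large $n$

$$\bar M_{l+1}\le CN+\tfrac12\bar M_l.$$

We have $\bar M_0\le e^{C/T}$, so $\bar M_l\le CN$ for $l=\lceil T^{-2}\rceil$. The duration of $\mathcal I$ is at least $n^{1-\rho-\kappa_0}/C$, while $t_*\lesssim n^{1-\rho-2\kappa_0}$. Hence $n\in\mathcal I_{l+1}$ and $M_n\le CN$, which is (13).

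Jensen's inequality gives the bound on the mean. Markov's inequality gives

$$P(f(\theta_k)>s)\le CT_k^{-3r}e^{-s/T_k}.\tag{15}$$

This completes (a). The right side is eventually at most $e^{-s/(2T_k)}$, so the first claim of (b) follows from the Borel–Cantelli lemma. Under the second hypothesis, $\sum_kk^{-1}\mathbf 1_{\{f(\theta_k)>s\}}<\infty$ w.p. 1 for every $s>0$, and Kronecker's lemma gives the second claim.

For (c), take $s'\in(s,\max_Hf)$ and $x$ with $f(\ell x)=s'$. By (14) and Proposition 1(b),

$$EQ_3\psi(Y_n)\ge\|\psi\|_1\Big(\frac1{2N}-C\eta N\Big)\ge\frac{e^{-s'/T}}{CN}.$$

We always have $Q_3\psi\le1$. On $\{f(\theta_n)\le s\}$ we have $|Y_n-x|\ge1/(C\ell)$, so (10) gives $Q_3\psi(Y_n)\le Ce^{-1/(C\ell^2)}$. This is negligible compared with the last lower bound. Therefore $\liminf_nT_n\log P(f(\theta_n)>s)\ge-s'$. Let $s'\downarrow s$ and use (15). □

The first hypothesis of (b) is compatible with B.3) only when $d=0$. In that case $T_k=(\log(k+1))^{-2}$ gives convergence w.p. 1 to $S_H$, in particular for the convex objectives of [12]. For $T_k=a/\log(k+1)$ with $a(1-\rho)>d$, part (c) gives the exact error exponent: $P(f(\theta_k)>f^*+s)=k^{-s/a+o(1)}$.

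## V. Failure of Convergence at Exponent 1/3

*Proposition 3:* Let $r\ge2$, and let $H$ be a compact hyperrectangle with nonempty interior. Fix a perturbation law and gains satisfying A.2), B.1), and B.2). There is a bounded $1/3$-Hölder function $f$, of arbitrarily small oscillation and hence arbitrarily small depth, with the following property. For every initial point and all noises satisfying A.3), $\operatorname{dist}(\theta_k,S_H)$ does not converge to zero in probability.

*Proof:* We first find a ripple that creates a net drift. Let $m(\xi)=E[\Delta^{-1}\sin(\xi\cdot\Delta)]$, and define

$$m_j=m(j\xi),\qquad\pi_j=\xi\cdot m_j,\qquad\bar v=\pi_1(\pi_1m_2-\pi_2m_1)/8.$$

We claim that $\bar v\ne0$ for some $\xi$. Here subscripts on $\Delta$ denote coordinates. The polynomial

$$q(h)=E[(\Delta_2^{-1}-h\Delta_1^{-1})(\Delta_1+h\Delta_2)^3]$$

has $q'(0)=2E\Delta_1^2>0$. Choose $h$ with $q(h)\ne0$, and put $\xi=t(1,h,0,\ldots,0)$ and $\zeta=(-h,1,0,\ldots,0)$. As $t\to0$,

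$$\pi_j=jt^2(1+h^2)+O(t^4),\qquad\zeta\cdot m_j=-j^3t^3q(h)/6+O(t^5).$$

Thus $\zeta\cdot\bar v\ne0$ for small $t>0$. Fix such a $\xi$.

Let $G(s)=m_1\cos s+\frac12m_2\sin2s$ and $W=\xi\cdot G$, and write $\langle\cdot\rangle$ for the mean over a period. Since $\langle G\rangle=\langle W'G\rangle=0$, there are periodic $\chi_1,\chi_2$ with $\chi_1'=G$ and $\chi_2''=W'G$. Integration by parts gives

$$\langle W'\chi_2'\rangle=-\langle WW'G\rangle=\tfrac12\langle W^2G'\rangle=\bar v.$$

So there is a periodic $\chi_3$ with $\chi_3''=W'\chi_2'-\bar v$. For small $\sigma$, the function $\chi=\sigma\chi_1+\sigma^2\chi_2+\sigma^3\chi_3$ satisfies

$$\chi''-\sigma W'\chi'-\sigma G'=-\sigma^3\bar v+O(\sigma^4).\tag{16}$$

Let $x_0$ be the center of $H$, let $\epsilon_0>0$ be small, and set

$$f(x)=\epsilon_0\min(|x-x_0|,1)+\sum_{j\ge1}c_{n_j}^{1/3}\Big(\cos\frac{\xi\cdot x}{c_{n_j}}+\sin\frac{2\xi\cdot x}{c_{n_j}}\Big).$$

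Let $L_j$ be a Lipschitz constant for the sum of all terms preceding the $j$th ripple. Choose the $n_j$ successively so that $c_{n_1}\le1/2$, $c_{n_{j+1}}\le c_{n_j}^3$, and $T_{n_j}(1+L_j)\le1$. Take $n_1$ so large that the oscillation of $f$ is at most $2\epsilon_0$ and $S_H$ lies in the interior of $H$. The function is $1/3$-Hölder because $\sum_jc_{n_j}^{1/3}\min(1,s/c_{n_j})\le Cs^{1/3}$.

Fix $j$, write $c=c_{n_j}$ and $T=T_{n_j}$, and consider consecutive steps from $n_j$ with $\sum\alpha_k\in[1,2]$. Over these steps, $c_k$ and $T_k$ have relative variation $O(c^2)$. The later ripples have total size $O(c)$. Hence the conditional mean of the gradient estimate at $x$ is

$$c^{-2/3}G'(\xi\cdot x/c)+O(1+L_j).$$

The unprojected increment has conditional second moment $2\alpha_kTI+O(\alpha_kc^2)$ and third absolute moment $O(\alpha_kc^3)$.

Choose a smooth $\psi$, compactly supported in the interior of $H$, that equals $\bar v\cdot x$ near $S_H$. Put $\sigma=c^{1/3}/(T|\xi|^2)$, which tends to zero by B.2), and

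$$u(x)=\psi(x)+c\,\chi(\xi\cdot x/c)\cdot\nabla\psi(x).$$

Then $u\circ\Pi_H=u$. Both $u$ and $\nabla u$ are $O(1)$, and the second and third derivatives are $O(c^{-1})$ and $O(c^{-2})$. By (16),

$$T\nabla^2u-c^{-2/3}G'(\xi\cdot x/c)\cdot\nabla u=-\frac{\bar v\cdot\nabla\psi+O(\sigma)}{T^2|\xi|^4}+O(1).$$

Expand $Eu(\theta_{k+1})-Eu(\theta_k)$, sum over the chosen steps, and multiply by $T^2$. We obtain

$$\sum_k\alpha_kE[\bar v\cdot\nabla\psi(\theta_k)]=O\big(\sigma+T^2(1+L_j)\big)\to0\qquad(j\to\infty).$$

If $\theta_k$ converged to $S_H$ in probability, the left side would have lower limit at least $|\bar v|^2>0$. □

If $\liminf_kT_k\log k>0$, a small $\epsilon_0$ makes this example satisfy B.3) as well. In particular, let $r\ge2$, assume A.2), A.3), B.1), and B.2), and let $T_k\log k\to\infty$. Then, for $0<\beta\le1$, **algorithm (1) converges in probability to the global minimizers of every $\beta$-Hölder function if and only if $\beta>1/3$.**

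## VI. Conclusion

With injected noise and the gains considered here, the convexity assumed in [12] can be replaced by Hölder continuity of any order above $1/3$. In dimension two or more, order $1/3$ does not suffice, because the nongradient part of the SPSA estimate can turn fine oscillations of the objective into a net drift. We have not treated gains outside B.1), temperatures that violate B.3), constraint sets other than hyperrectangles, or annealing by observation noise of constant variance alone.

## Appendix
## Proof of Proposition 1

*Part (a).* We first show that, for $h$ in the domain of $\mathcal L$,

$$[Q_1h]+\|e^{-U}\mathcal LQ_1h\|_\infty\le Cm,\qquad m:=\|\mathcal Lh\|_1.\tag{17}$$

The bound on the second term follows from (10). For the first, note that $\|h-Q_1h\|_1\le m$. By symmetry of $p_1$, for every real $a$,

$$\int_{\{h>a\}}\int_{\{h\le a\}}p_1(y,z)\big(h(y)-h(z)\big)\mu(dz)\mu(dy)=\int_{\{h>a\}}(h-Q_1h)\,d\mu\le m.$$

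Let $a_x$ be a Lebesgue median of $h$ on $\Omega_x=\mathbb B(x,2)\cap\Omega$. Take $a=a_x$, restrict both variables to $\Omega_x$, and use the lower bound in (10). Doing the same for $-h$, we get

$$\int_{\Omega_x}|h-a_x|\,dy\le Ce^{U(x)}m.$$

If $|x-x'|\le1$, the sets $\Omega_x$ and $\Omega_{x'}$ overlap in volume at least $1/C$, so $|a_x-a_{x'}|\le Ce^{U(x)}m$. Chaining along a segment gives

$$\int_{\Omega_z}|h-a_x|\,dy\le Ce^{U(x)+C|z-x|}m.$$

The Gaussian bound in (10) now yields $|Q_1h-a_x|\le Ce^{U(x)}m$ on $\Omega_x$. Apply (5) to the invariant extension of $Q_1h-a_x$, with coefficient $e^{U(x)-U}$. This proves (17).

Next, for real $\varphi$ with $|\varphi|\le1$, put $R(s)=\int\varphi\,Q_{1/2+e^s}h\,d\mu$. On the real line, $|R|\le\|h\|_1$. By the spectral theorem and (10), $R$ is analytic in $|\operatorname{Im}s|<\pi/2$ and bounded there by $e^{C/T}\|h\|_1$. Cauchy's estimate gives $|R^{(j)}|\le j!\,e^{C/T}\|h\|_1$ on the real line. Kolmogorov's inequality [15] states that

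$$\|R'\|_\infty\le\frac\pi2\|R\|_\infty^{1-1/j}\|R^{(j)}\|_\infty^{1/j}.$$

Taking $j=\lceil1/T\rceil$ gives $\|R'\|_\infty\le C\|h\|_1/T$. Hence $\|\mathcal LQ_th\|_1\lesssim\|h\|_1/t$ for $t\ge1$. Applying this twice gives $\|\mathcal L^2Q_th\|_1\lesssim\|h\|_1/t^2$ for $t\ge2$. Part (a) follows from (17) with $h=Q_{t-1}\psi$ and $h=\mathcal LQ_{t-1}\psi$.

*Part (b).* Partition $\Omega$ into at most $N$ congruent cells with sides in $[1,2]$. Choose a constant $C_0$ so that $\Omega_*=\{U\le C_0\}$ contains every cell meeting $S_H/\ell$.

Take a cell $D_0$ with center $x$. By the definition of $d$, there are distinct cells $D_0,\ldots,D_l$, with consecutive cells touching and $D_l\subset\Omega_*$, on which $U\le U(x)+d/T+C$. Let $D_i^*$ be the box formed by $D_i$ and the cells touching it. The Poincaré inequality on $D_i^*$ controls both the variance of a function $v$ on $D_i$ and the difference of its means on $D_i$ and $D_{i+1}$. By the Cauchy–Schwarz inequality,

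$$\int_{D_0}v^2dy\le CN\Big(\sum_i\int_{D_i^*}|\nabla v|^2dy+\int_{D_l}v^2dy\Big).$$

The boxes $D_i^*$ have bounded overlap. Multiplying by $e^{-U(x)}$ and summing over $D_0$, we obtain

$$\int v^2d\mu\le\Lambda\Big(\int|\nabla v|^2d\mu+\int_{\Omega_*}v^2d\mu\Big),\qquad\Lambda=CN^2e^{d/T}.$$

So the positive semigroup $\tilde Q_t$ generated by $\mathcal L-\mathbf 1_{\Omega_*}$ has $L^2(\mu)$ norm at most $e^{-t/\Lambda}$.

Let $\psi\ge0$. By (10), $Q_{1+s}\psi\le C\|\psi\|_1$ on $\Omega_*$ for all $s\ge0$. Also $\int_0^t\tilde Q_s\mathbf 1_{\Omega_*}ds=1-\tilde Q_t1\le1$. Duhamel's formula therefore gives

$$Q_{t+1}\psi=\tilde Q_tQ_1\psi+\int_0^t\tilde Q_s\big(\mathbf 1_{\Omega_*}Q_{t+1-s}\psi\big)ds\le\tilde Q_tQ_1\psi+C\|\psi\|_1.$$

Apply $Q_1$ to both sides. Its $L^1\to L^2$ and $L^2\to L^\infty$ norms are at most $e^{C/T}$, so

$$p_{t+2}\le e^{C/T-t/\Lambda}+C.$$

The upper bound follows with $t_*=3+\Lambda T^{-2}$.

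If $S_H$ is path connected, all the chains can be continued along $S_H/\ell$ to one fixed cell. Subtracting from $v$ its mean on that cell shows that $\mathcal L$ has spectral gap at least $1/(C\Lambda)$. Hence

$$|p_{t+2}-1/\mu(\Omega)|\le e^{C/T-t/(C\Lambda)}.$$

Since $\mu(\Omega)\le N$, the lower bound follows. □
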